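\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
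\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hy}{\widehat y}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Exact intervals with unknown component scales]
      {Exact confidence intervals of second-order optimal length\\
       for drifted multi-sub-fractional Brownian motion\\
       with unknown component scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ observations, on a grid of fixed mesh, of a linear drift plus $m$
independent sub-fractional Brownian motions with known distinct Hurst indices and $m$
unknown scales. For fixed $m$ and large $N$ we construct an interval for the drift whose
coverage equals the nominal level for all values of the scales. Its expected length is
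that of the known-scale interval times $1+c/N+o(1/N)$, locally uniformly in positive
scales, with $c$ explicit. No confidence set, exact or conservative, improves on $c$ in
the local minimax sense. The construction and the lower bound apply to every Gaussian
variance-component model whose information about the variances grows linearly in $N$; the
covariance matrices need not commute. We also find, within a factor of two, how many
scales exact inference can support. For almost every Hurst vector an exact Student
interval exists when $m\le N-1$, whereas for $m\ge2N-1$ every confidence set of exact
level above one half has infinite expected length.
\end{abstract}

\maketitle

\section{Introduction}

Sub-fractional Brownian motion $S^H$, with Hurst index $H\in(0,1)$, is the centred
Gaussian process on $[0,\infty)$ with covariance
\begin{equation}\label{eq:cov}
  R_H(s,t)=s^{2H}+t^{2H}-\tfrac12\bigl[(s+t)^{2H}+|s-t|^{2H}\bigr].
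\end{equation}
It is due to Bojdecki, Gorostiza and Talarczyk \cite{BGT04} and is a standard example of
a self-similar noise whose increments, for $H\ne\frac12$, are not stationary. Sums of
independent processes of this kind \cite{SSZ26} describe records in which several scaling
regimes coexist.

Most results on estimating a drift in fractional or sub-fractional noise are limit
theorems. See \cite{HNXZ11,KL15} for one component, \cite{RY23} for two components with
separate scales, and \cite{AM26} for plug-in intervals with estimated Hurst indices.
Al-Harby, Mliki and Al-Ohali \cite{AMA26} gave an exact theory for a sum of
sub-fractional components with known indices and one common scale. The covariance is then
known up to a factor, and Student's interval has exact level at every $N\ge2$. They regard
the common scale as the limit of the exact theory. They leave open its removal, the case
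of unknown indices, and a lower bound for the variance of the drift estimator.

With one scale for each component, the problem is of Behrens--Fisher type. For two normal
samples, Scheff\'e \cite{Sch43} found an exact Student pivot, but its degrees of freedom
are those of the smaller sample; see also \cite{WJ22}. The solutions of Welch and
Satterthwaite \cite{Wel47,Sat46}, whose higher-order properties were studied by Pfanzagl
\cite{Pfa74}, use all the information and are only approximate. For recent work on
conservative solutions see \cite{WL26}. Wijsman \cite{Wij58} and Linnik \cite{Lin68}
constructed tests of exact size by means of differential operators on a
finite-dimensional sufficient statistic, and Linnik showed that nonrandomised exact
Behrens--Fisher tests based on that statistic must be irregular. In general
variance-component models the weights of the estimator must be estimated as well. The
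standard methods \cite{KH84,KR97} are again approximate, and the classical exact tests
\cite{KMS98} rely on special designs.

We show that in large samples no choice between exactness and length is necessary. An
exact interval can be as short as any valid one, up to and including the term of order
$1/N$ that measures the cost of not knowing the variances. We also show that exactness
does break down, at a number of scales proportional to $N$.

\subsection*{The setting and the results}
Let $0<H_1<\dots<H_m<1$ and $h>0$ be known, put $t_j=jh$, and let
\begin{equation}\label{eq:model}
  Y(t)=\mu t+\sum_{r=1}^m\sqrt{\theta_r}\,S^{H_r}(t),\qquad
  \bY=(Y(t_1),\dots,Y(t_N))^\top,
\end{equation}
with independent components. The drift $\mu\in\R$ and the vector
$\theta\in\Theta=(0,\infty)^m$ are unknown. Fix $\gamma\in(0,1)$ and let
$z=\Phi^{-1}(1-\gamma/2)$, where $\Phi$ is the standard normal distribution function. A
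confidence set is \emph{exact} if its coverage equals $1-\gamma$ for all $(\mu,\theta)$.
If $\theta$ were known, the generalised least squares estimator of $\mu$ would have a known
variance $v_N(\theta)$, and would give an interval of length $2z\sqrt{v_N(\theta)}$.

Our main result is that, for all large $N$, there is an exact interval $\cI_N$ with
\begin{equation}\label{eq:intro}
  \E_{\mu,\theta}|\cI_N|
  =2z\sqrt{v_N(\theta)}\,\Bigl(1+\frac{z^2}{4\nu(\theta)N}+o(N^{-1})\Bigr),
\end{equation}
locally uniformly on $\Theta$, where $\nu(\theta)$ is given in \eqref{eq:nu}. This is the
expansion for Student's interval with $\nu(\theta)N$ degrees of freedom. The second term
is locally minimax among all sets with coverage at least $1-\gamma$
(Corollary~\ref{co:main}). The construction (Theorem~\ref{th:main}) and the lower bound
(Theorem~\ref{th:lower}) are proved for general covariances $\sum_r\theta_r\Sigma_r$,
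under one condition on the Fisher information. In applying them to \eqref{eq:model} we
also obtain the variance bound asked for in \cite{AMA26} (Proposition~\ref{pr:var}).

At a fixed sample size we prove two further results. For almost every Hurst vector there
is an exact Student interval whenever $N\ge m+1$ (Theorem~\ref{th:student}). If
$m\ge2N-1$ and $\gamma<\frac12$, no exact set has finite expected length. The same is true
in the common-scale model of \cite{AMA26} with $m\ge2N$ unknown indices
(Corollary~\ref{co:none}).

In asymptotic statements $m$, $h$ and the indices are fixed and $N\to\infty$.

\section{The model and its information}

\subsection{Standing assumptions}

\begin{assumption}\label{as:main}
We observe $\bY\sim\Norm(\mu\btau,\Sigma(\theta))$ in $\R^N$, where
$\Sigma(\theta)=\sum_{r=1}^m\theta_r\Sigma_r$, $\mu\in\R$ and $\theta\in\Theta$. The vector
$\btau\ne0$ and the positive semidefinite matrices $\Sigma_r$ are known, and
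$\Sigma(\bone)=\sum_r\Sigma_r$ is positive definite.
\end{assumption}

Model \eqref{eq:model} corresponds to $\btau=(t_1,\dots,t_N)^\top$ and
$\Sigma_r=\Sigma^{H_r}$, where $\Sigma^H=(R_H(t_i,t_j))_{i,j\le N}$. A confidence set,
possibly randomised, is described by a measurable function $A(\mu',\bY)\in[0,1]$, the
conditional probability that it contains $\mu'$. Its expected length is
$\int\E A(\mu',\bY)\,d\mu'$.

The variance and the weights of the generalised least squares estimator, and the Fisher
information for $\theta$, are
\[
  v(\theta)=\frac1{\btau^\top\Sigma(\theta)^{-1}\btau},\quad
  a^*(\theta)=v(\theta)\Sigma(\theta)^{-1}\btau,\quad
  J(\theta)_{qr}=\tfrac12\tr\bigl(\Sigma(\theta)^{-1}\Sigma_q\Sigma(\theta)^{-1}\Sigma_r\bigr).
\]
We add a subscript $N$ when needed. The model is called \emph{$c_0$-regular} if the least
eigenvalue of $J(\bone)$ is at least $c_0N$, where $c_0>0$. In that case put
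\begin{equation}\label{eq:eN}
  e_N(\theta)=\frac{z^2}{8}\,\frac{\nabla v^\top J^{-1}\nabla v}{v^2}
              -\frac{\tr(J^{-1}\nabla^2v)}{4v}.
\end{equation}
The first term reflects the estimation of the standard error, as in \cite{Wel47}. The
second reflects the estimation of the weights, as in \cite{KH84}.

The model is \emph{normalised} if $\Sigma(\bone)=I$ and $|\btau|=1$. This is achieved by
replacing $\bY$ with $\Sigma(\bone)^{-1/2}\bY$ and rescaling $\mu$, which multiplies $v$ by
a constant and changes neither $J$ nor $e_N$.

\begin{lemma}\label{le:basic}
In a normalised model the following hold on each compact subset of $\Theta$, with
constants independent of $N$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The functions $v$, $1/v$, $a^*$, $N^{-1}\log\det\Sigma$ and $J/N$ are bounded, and
so are their derivatives of each order. Under $c_0$-regularity this also holds for
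$NJ^{-1}$.
\item If $\btau^\top a=1$, then $a^\top\Sigma a=v+(a-a^*)^\top\Sigma(a-a^*)$. Moreover
$\partial_q\partial_rv=-2\,\partial_qa^{*\top}\Sigma\,\partial_ra^*$.
\item If $P$ is an $N\times N'$ matrix with orthonormal columns, replacing each
$\Sigma_r$ by $P^\top\Sigma_rP$ changes $J$ by $O(N-N')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|\Sigma_r\|\le1$, the eigenvalues of $\Sigma(\theta)$ lie between
$\min_r\theta_r$ and $\max_r\theta_r$, and
$\partial_r\Sigma^{-1}=-\Sigma^{-1}\Sigma_r\Sigma^{-1}$. For $\xi\in\R^m$,
\[
  \xi^\top J(\theta)\xi
  =\tfrac12\|\Sigma(\theta)^{-1/2}\Sigma(\xi)\Sigma(\theta)^{-1/2}\|_{\rm HS}^2
  \ge(\max_r\theta_r)^{-2}\,\xi^\top J(\bone)\xi .
\]
These facts give (i). The first identity in (ii) follows from $\Sigma a^*=v\btau$.
Differentiating this relation and multiplying by $\partial_qa^*$, which is orthogonal to
$\btau$, gives
$\partial_qa^{*\top}\Sigma_ra^*=-\partial_qa^{*\top}\Sigma\,\partial_ra^*$. Since
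$\partial_rv=a^{*\top}\Sigma_ra^*$, the second identity follows. For (iii), the matrix
$\Sigma^{-1}-P(P^\top\Sigma P)^{-1}P^\top$ has bounded norm and vanishes on the range of
$\Sigma P$, so its rank is at most $N-N'$.
\end{proof}

In particular $0\le e_N=O(1/N)$ in regular models.

\subsection{The information about the scales}
Let $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$. The identity
$|t|^{2H}=4c_H\int_0^\infty(1-\cos t\lambda)\lambda^{-1-2H}d\lambda$ turns \eqref{eq:cov}
into the known representation (compare \cite{DvZ04})
\begin{equation}\label{eq:spec}
  R_H(s,t)=4c_H\int_0^\infty(1-\cos s\lambda)(1-\cos t\lambda)\lambda^{-1-2H}\,d\lambda .
\end{equation}
Define $g=(g_1,\dots,g_m)^\top$ on $(0,\pi)$ and the matrix $\cJ$ by
\[
  g_r(\lambda)=8\pi c_{H_r}h^{2H_r}\sin^2\frac\lambda2\,
     \sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-1-2H_r},\qquad
  \cJ(\theta)=\frac1{2\pi}\int_0^\pi\frac{gg^\top}{(\theta\cdot g)^2}\,d\lambda .
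\]

\begin{proposition}\label{pr:info}
In model \eqref{eq:model} each $\Sigma_r$ is positive definite, $J_N/N\to\cJ$ locally
uniformly on $\Theta$, and $\cJ$ is positive definite. Hence the model is $c_0$-regular
for some $c_0>0$ and all large $N$.
\end{proposition}

\begin{proof}
Put $s_j(\lambda)=\sqrt{2/\pi}\,\sin((j-\frac12)\lambda)$ and
$T_N(f)=(\int_0^\pi fs_is_j\,d\lambda)_{i,j\le N}$. Use self-similarity and
$\cos(j-1)\lambda-\cos j\lambda=2\sin\frac\lambda2\,\sin((j-\frac12)\lambda)$ in
\eqref{eq:spec}, and fold the integral onto $(0,\pi)$. This shows that the increments of
$S^{H_r}$ on the grid have covariance $T_N(g_r)$, which is positive definite. Differencing
has determinant one, so $\det\Sigma(\theta)=\det T_N(\theta\cdot g)$.

We use Szeg\H o's theorem \cite[Thm.~12.7.1]{Sze75}. If $w\ge0$ is integrable on $[-1,1]$
and $\log w(\cos\lambda)$ is integrable on $(0,\pi)$, the leading coefficient $k_j$ of the
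orthonormal polynomial of degree $j$ for $w$ satisfies
\[
  4^jk_j^{-2}\longrightarrow\pi\exp\Bigl(\frac1\pi\int_0^\pi\log w(\cos\lambda)\,d\lambda\Bigr).
\]
Now $s_{j+1}(\lambda)/\sin\frac\lambda2$ is a polynomial of degree $j$ in $\cos\lambda$
with leading coefficient $2^j\sqrt{2/\pi}$. Take
$w(\cos\lambda)=(\theta\cdot g)\sin^2\frac\lambda2/\sin\lambda$. The hypotheses hold because
$g_r$ is continuous and positive on $(0,\pi]$ and is asymptotic to a positive multiple of
$\lambda^{1-2H_r}$ at $0$. We have $\det T_{j+1}/\det T_j=(2/\pi)4^jk_j^{-2}$, and both
$\log\sin\lambda$ and $\log\sin\frac\lambda2$ have mean $-\log2$ on $(0,\pi)$. Therefore
\[
  N^{-1}\log\det\Sigma(\theta)\longrightarrow\frac1\pi\int_0^\pi\log(\theta\cdot g)\,d\lambda .
\]
By Lemma~\ref{le:basic}(i) and the Arzel\`a--Ascoli theorem the derivatives converge
locally uniformly too, and $J_N=-\frac12\nabla^2\log\det\Sigma$. Finally, the behaviour at
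$0$ shows that the $g_r$ are linearly independent, so $\cJ$ is positive definite.
\end{proof}

\subsection{The variance of the drift estimator}
Let $V(H)$ be the infimum of $\Var\sum_i\alpha_iS^H(s_i)$ over all finite families
$\alpha_i\in\R$, $s_i\in(0,1]$ with $\sum_i\alpha_is_i=1$. Put
\begin{equation}\label{eq:nu}
  \nu(\theta)=\frac{2\theta_m^2}{(\cJ(\theta)^{-1})_{mm}} .
\end{equation}

\begin{proposition}\label{pr:var}
We have $V(H)\ge\pi^2c_H\big/\int_0^\infty(1-\cos\lambda)^2\lambda^{2H-3}d\lambda>0$. In
model \eqref{eq:model},
\[
  v_N(\theta)\ge\sum_{r=1}^m\theta_rV(H_r)\,t_N^{2H_r-2}\ \text{ for every }N,\qquad
  v_N(\theta)\sim\theta_mV(H_m)\,t_N^{2H_m-2}\ \text{ as }N\to\infty,
\]
and $Ne_N(\theta)\to z^2/(4\nu(\theta))$ locally uniformly on $\Theta$.
\end{proposition}

\begin{proof}
Since $s=R_{1/2}(s,1)$ for $s\le1$, \eqref{eq:spec} gives
\[
  1=\frac2\pi\int_0^\infty\Bigl(\sum_i\alpha_i(1-\cos s_i\lambda)\Bigr)
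      (1-\cos\lambda)\lambda^{-2}\,d\lambda .
\]
The Cauchy--Schwarz inequality and \eqref{eq:spec} yield the bound on $V(H)$.

By Lemma~\ref{le:basic}(ii), $v_N(\theta)$ is the minimum of
$\sum_r\theta_ra^\top\Sigma_ra$ subject to $\btau^\top a=1$. Self-similarity gives
$a^\top\Sigma_ra\ge V(H_r)t_N^{2H_r-2}$, which proves the lower bound. Conversely, fix an
admissible family $(\alpha_i,s_i)$ and put weights $\alpha_i/t_N$ at the times
$h\lceil Ns_i\rceil$. After multiplication by a factor tending to one, these weights
satisfy $\btau^\top a=1$. By continuity of $R_H$,
$t_N^{2-2H_r}a^\top\Sigma_ra\to\Var\sum_i\alpha_iS^{H_r}(s_i)$. The terms with $r<m$ are
negligible, and the asymptotic formula follows.

Thus $v_N(\theta)/v_N(\bone)\to\theta_m$. By Lemma~\ref{le:basic}(i) the derivatives
converge locally uniformly, so $\nabla v_N/v_N\to(0,\dots,0,1/\theta_m)^\top$ and
$\nabla^2v_N/v_N\to0$. Insert this and Proposition~\ref{pr:info} in \eqref{eq:eN}.
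\end{proof}

\begin{remark}
For $\theta=\beta^2\bone$ the lower bound matches, term by term, the upper bound in
\cite[Prop.~4.2]{AMA26}. The rate found there is therefore exact.
\end{remark}

\section{Exactness at a fixed sample size}\label{se:finite}

Call $a,b\in\R^N$ \emph{separated} if $a^\top\Sigma_rb=0$ for every $r$. This means that
$a^\top\bY$ and $b^\top\bY$ are independent for all parameter values.

\subsection{A Student pivot from $m+1$ observations}

\begin{lemma}\label{le:zeros}
For nonzero $a,b\in\C^N$, the function $H\mapsto a^\top\Sigma^Hb$ has at most $2N-2$ zeros
in $(0,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:cov} the function has the form $\sum_{k=1}^{2N}c_k(kh)^{2H}$. If $a_i$ and
$b_j$ are the last nonzero coordinates, then $c_{i+j}=-a_ib_j/2\ne0$. Divide by this number
and take the real part. By Rolle's theorem, a nontrivial real exponential sum with $2N$
terms has at most $2N-1$ real zeros. One of them is $H=1$, because $R_1\equiv0$.
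\end{proof}

\begin{theorem}\label{th:student}
In model \eqref{eq:model}, for Lebesgue-almost every $(H_1,\dots,H_m)$ and every
$N\ge m+1$, there are $a,b\in\R^N$ such that $(a^\top\bY-\mu)/|b^\top\bY|$ has Student's
law with one degree of freedom for all $(\mu,\theta)$. Exact intervals of finite expected
length then exist at every level.
\end{theorem}

\begin{proof}
We may take $N=m+1$. In the complex projective space of dimension $m$ let
$X_0=\{w:\btau^\top w=0\}$ and $X_r=X_{r-1}\cap\{w:w^\top\Sigma^{H_r}w=0\}$. Choose a point
on each irreducible component of $X_{r-1}$. By Lemma~\ref{le:zeros}, for all but finitely
many $H_r$ the new quadric contains none of these points, and then it lowers the dimension
of each component. Since $\dim X_0=m-1$, such choices give $X_m=\emptyset$. The set of
Hurst vectors with $X_m\ne\emptyset$ is relatively closed, and so is null by Fubini's
theorem.

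Any $m$ quadrics in this projective space have a common zero $w$. If $X_m=\emptyset$, we
can normalise it so that $\btau^\top w=1$. Writing $w=a+ib$ gives
\[
  \btau^\top a=1,\qquad\btau^\top b=0,\qquad a^\top\Sigma_rb=0,\qquad
  a^\top\Sigma_ra=b^\top\Sigma_rb\qquad(r\le m).
\]
Thus $a^\top\bY-\mu$ and $b^\top\bY$ are independent centred Gaussian variables with the
same positive variance.
\end{proof}

\subsection{Where exactness fails}
The algebraic condition in the next theorem is the injectivity condition of generalised
phase retrieval \cite{WX19}.

\begin{theorem}\label{th:complete}
Under Assumption~\ref{as:main}, let $O\subset\Theta$ be open and nonempty. The following
are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item No two nonzero vectors are separated.
\item Every bounded even measurable $f$ with $\E_{0,\theta}f(\bY)=0$ for all $\theta\in O$
vanishes almost everywhere.
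\end{enumerate}
\end{theorem}

\begin{proof}
If nonzero $a,b$ are separated, the sign of $(a^\top\bY)(b^\top\bY)$ violates (ii).

Assume (i), and let $f$ be as in (ii). Its Fourier transform $\widehat f$ is an even
tempered distribution. With $Q(p)=(p^\top\Sigma_rp)_{r\le m}$, the hypothesis reads
$\langle\widehat f,e^{-\theta\cdot Q/2}\rangle=0$ on $O$. The left side is holomorphic on
$\Theta+i\R^m$, so it vanishes there. Each $G\in C_c^\infty(\R^m)$ can be written as
$G(q)=\int e^{-(\bone+i\xi)\cdot q/2}\psi(\xi)\,d\xi$ with $\psi$ a Schwartz function. The
Schwartz seminorms of $e^{-(\bone+i\xi)\cdot Q/2}$ grow polynomially in $\xi$. Hence
$\langle\widehat f,G\circ Q\rangle=0$.

We have $Q_r(p)-Q_r(p')=(p-p')^\top\Sigma_r(p+p')$. So (i) implies that $Q(p)=Q(p')$ only
for $p'=\pm p$, and that $dQ_p$ is injective for $p\ne0$. Also $|Q(p)|$ is comparable to
$|p|^2$. Thus $Q$ induces a proper injective immersion, hence a closed embedding, of
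$(\R^N\setminus\{0\})/\pm$ into $\R^m\setminus\{0\}$. Every even function in
$C_c^\infty(\R^N\setminus\{0\})$ is therefore of the form $G\circ Q$. Since $\widehat f$
also annihilates odd functions, it is supported at the origin. So $f$ is almost everywhere
a polynomial. Being bounded and of mean zero, it vanishes.
\end{proof}

\begin{corollary}\label{co:none}
Let $\gamma<\frac12$. In each of the following cases, every exact confidence set contains
each $\mu'\in\R$ with probability at least $1-2\gamma$, whatever the true parameter, and so
has infinite expected length:
\begin{enumerate}[label=\textup{(\roman*)}]
\item model \eqref{eq:model} with $m\ge2N-1$;
\item the model with a common scale, $m\ge2N$ components, and an unknown Hurst vector
ranging over a nonempty open subset of $(0,1)^m$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Lemma~\ref{le:zeros} no two nonzero vectors are separated. Fix $\mu'$.
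Theorem~\ref{th:complete} gives
$A(\mu',\mu'\btau+y)+A(\mu',\mu'\btau-y)=2(1-\gamma)$ for almost every $y$. As $A\le1$, it
follows that $A(\mu',\cdot)\ge1-2\gamma$ almost everywhere. Only exactness for $\theta$ in
an open set was used.

(ii) Fix the scale $\beta$ and an admissible vector $H^0$ with distinct coordinates. Let
$\mathcal W$ be the span of all $\Sigma^H$. Suppose a linear form $\ell$ on $\mathcal W$
annihilates $\partial_H\Sigma^H$ at $H^0_1,\dots,H^0_m$. The derivative of the exponential
sum $\ell(\Sigma^H)$ has at most $2N$ terms and at least $2N$ zeros. So the sum is constant,
and equal to its value $0$ at $H=1$. Hence $\ell=0$, and
$(H_r)\mapsto\beta^2\sum_r\Sigma^{H_r}$ is a submersion into $\mathcal W$ at $H^0$. Its
image contains $\sum_r\theta_r\Sigma^{H^0_r}$ for all $\theta$ near $\beta^2\bone$, and the
proof of (i) applies.
\end{proof}

\begin{remark}
The obstruction in (i) concerns exactness only. The $\Sigma_r$ are positive definite, so
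the condition number of $\Sigma(\theta)$ is bounded on $\Theta$. For $N\ge2$ the ordinary
least squares Student interval with a large enough quantile is therefore conservative.
\end{remark}

\section{An exact interval and its length}\label{se:main}

The interval of Theorem~\ref{th:student} has one degree of freedom and is long. We now
show that exactness is compatible with the full use of the data.

\begin{theorem}\label{th:main}
Fix $m$, $c_0$ and $\gamma$. There is $N_0$ such that every $c_0$-regular model satisfying
Assumption~\ref{as:main} with $N\ge N_0$ admits an interval $\cI_N(\bY)$, with finite
distinct measurable endpoints and $\cI_N(\bY+c\btau)=\cI_N(\bY)+c$, for which:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Prob_{\mu,\theta}(\mu\in\cI_N)=1-\gamma$ for all $\mu\in\R$ and all
$\theta\in\Theta$;
\item for every compact $K\subset\Theta$ and all $N\ge N_1(K,m,c_0,\gamma)$,
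\[
  \sup_{\mu\in\R,\ \theta\in K}
  \Bigl|\frac{\E_{\mu,\theta}|\cI_N|}{2z\sqrt{v(\theta)}}-1-e_N(\theta)\Bigr|\le N^{-21/20}.
\]
\end{enumerate}
\end{theorem}

The proof occupies this section. We start from a plug-in interval with slightly blurred
endpoints. Repeated integration by parts writes its coverage error, after a small
correction, as the expectation of a very small quantity that is a \emph{polynomial} in
$\theta$. Up to a common factor, polynomials have bounded unbiased estimators based on an
independent part of the data. This allows the error to be cancelled, with no remainder, by
modifying a reserve interval that is rarely used.

Let $\Theta_L=[1/L,L]^m$. It suffices to construct, for each integer $L\ge2$ and
$N\ge N_0(L)$, an interval satisfying (i) on all of $\Theta$, with an error in (ii) of at
most $C(L)N^{-11/10}$ on $\Theta_L$. One then takes the largest $L\le N$ with
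$N\ge N_0(L)$ and $C(L)\le N^{1/20}$; it tends to infinity with $N$.

So fix $L$, normalise the model, and let $N$ be large. Constants depend only on
$m,c_0,\gamma,L$ and on the order of a derivative or moment. Put
\[
  n=\lceil N^{4/5}\rceil,\qquad\eta=N^{-3/10},\qquad\delta=N^{-3/5}.
\]
Let $d=500$. This will bound the degrees of the polynomials below.

\subsection{Splitting the sample}
The greedy selection in the next proof resembles the construction of quantum codes in
\cite{KLV00}.

\begin{lemma}\label{le:split}
There exist:
\begin{enumerate}[label=\textup{(\roman*)}]
\item a subspace $\mathcal V\ni\btau$ and a map $a:\Theta_{2L}\to\mathcal V$ with
$\btau^\top a=1$, $|a-a^*|\le N^{-1}$, and bounded derivatives of each order;
\item vectors $\ell_1,\dots,\ell_m\in[0,\infty)^m$ whose matrix is bounded and has a
bounded inverse;
\item linear statistics $G_{ji}\sim\Norm(0,\ell_j\cdot\theta)$, for $j\le m$ and
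$i\le(d+2)n$, and $u=N^{-1/2}P^\top\bY$, where $P$ has $N-O(n)$ orthonormal columns.
\end{enumerate}
The statistics in \textup{(iii)} are invariant under $\bY\mapsto\bY+c\btau$. For all
$(\mu,\theta)$ the $G_{ji}$, the vector $u$ and the projection of $\bY$ on $\mathcal V$ are
mutually independent.
\end{lemma}

\begin{proof}
On $\Theta_{2L}$ we have $\|I-\Sigma(\theta)/(2L)\|\le1-1/(4L^2)$. Truncate the series
\[
  \Sigma(\theta)^{-1}\btau=\frac1{2L}\sum_{j\ge0}\Bigl(I-\frac{\Sigma(\theta)}{2L}\Bigr)^j\btau
\]
at $j=\lceil(\log N)^2\rceil$. This gives a vector polynomial $p(\theta)$ with error
$O(N^{-2})$, and termwise differentiation shows that its derivatives are bounded. Put
$a=p/(\btau^\top p)$, and let $\mathcal V$ be spanned by $\btau$ and the coefficients of
$p$. Then (i) holds and $\dim\mathcal V=O((\log N)^{2m})$.

Call $(e^\top\Sigma_re)_{r\le m}$ the profile of $e\in\R^N$. For a unit vector $\xi\in\R^m$
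we have $\|\Sigma(\xi)\|\le1$ and $\tr\Sigma(\xi)^2\ge2c_0N$. The compression of
$\Sigma(\xi)$ to a subspace of codimension at most $c_0N/2$ thus has squared
Hilbert--Schmidt norm at least $c_0N$. Such a subspace therefore contains a unit vector $e$
with $|e^\top\Sigma(\xi)e|\ge\sqrt{c_0}$. The vectors separated from $k$ given vectors form
a subspace of codimension at most $mk$. We can consequently choose, one vector at a time,
any $O(n)$ groups of $m$ unit vectors, all separated from each other and from $\mathcal V$.
Within a group we take $\xi$ orthogonal to the earlier profiles. The matrix $B$ whose
columns are the profiles of a group then has entries in $[0,1]$ and
$|\det B|\ge c_0^{m/2}$.

Let $B_0=I+\bone\bone^\top$. Cover this compact set of matrices by finitely many sets so
small that $B'^{-1}BB_0$ has positive entries whenever $B,B'$ lie in the same set. If we
choose $Cn$ groups with $C$ large, one set contains the matrices of $m(d+2)n$ of them. Fix
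one such $B$ and let $\ell_j$ be the columns of $BB_0$. Assign one of these groups
$e_1,\dots,e_m$ to each pair $(j,i)$. Then $\ell_j$ is a combination of its profiles with
positive coefficients $\alpha_k$, so $e=\sum_k\sqrt{\alpha_k}\,e_k$ has profile $\ell_j$.
Put $G_{ji}=e^\top\bY$. Finally, let the columns of $P$ be an orthonormal basis of the
space separated from $\mathcal V$ and from all chosen vectors. Separation gives
independence. It also gives orthogonality to $\btau$, because $\sum_r\Sigma_r=I$.
\end{proof}

Each use of the $G_{ji}$ below involves variables not used before. The polar angle of a pair
$(G_{1i},G_{1i'})$ is uniform for every $\theta$. We may therefore use a few independent
uniform variables and still obtain a function of $\bY$.

\subsection{The plug-in statistic}
For each $j$, estimate $\ell_j\cdot\theta$ by the mean square of $n$ of the $G_{ji}$. Solve
for $\theta$, and let $\vartheta$ be the nearest point of $\Theta_L$ to the solution. For
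$\theta\in\Theta_L$ and every $k$,
\begin{equation}\label{eq:pilot}
  \E|\vartheta-\theta|^k\le C_kN^{-2k/5}.
\end{equation}
Until Section~\ref{ss:length} we condition on $\vartheta$. All constants are uniform in
$\vartheta$, and all constructions are jointly measurable in $\vartheta$ and the other
data.

Let $\Gamma_r=P^\top\Sigma_rP$ and $\Gamma(\theta)=\sum_r\theta_r\Gamma_r$, so that
$u\sim\Norm(0,\Gamma(\theta)/N)$. By Lemma~\ref{le:basic}(iii), the information in $u$ is
$\widetilde J=J+O(n)$. We use Rao's quadratic estimator \cite{Rao71}
\[
  \hth_q=u^\top A_qu,\qquad
  A_q=\frac N2\sum_r(\widetilde J(\vartheta)^{-1})_{qr}\,
      \Gamma(\vartheta)^{-1}\Gamma_r\Gamma(\vartheta)^{-1}.
\]
Here $\|A_q\|\le C$ and $\tr(A_q\Gamma(\theta))=N\theta_q$ for all $\theta$. Put
\[
  y=\frac{\theta-\vartheta}\eta,\qquad\hy=\frac{\hth-\vartheta}\eta,\qquad
  \cU=\{u:|\hy|<3\},\qquad\chi(u)=\chi_0(\hy),
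\]
where $\chi_0:\R^m\to[0,1]$ is a fixed smooth function, equal to $1$ on the unit ball and
to $0$ outside the ball of radius $2$. On $\cU$ we have $\hth\in\Theta_{2L}$, and also
$|u|\le C$, because
$u^\top\Gamma(\vartheta)^{-1}u=2N^{-1}\vartheta^\top\widetilde J(\vartheta)\hth$.

On $\cU$ let $\widehat a=a(\hth)$ and $s^2=\widehat a^\top\Sigma(\hth)\widehat a$. Off $\cU$
let $\widehat a=\btau$ and $s=1$. Then $s$ and $1/s$ are bounded. Define
\[
  X=\widehat a^\top\bY,\qquad x=\frac{X-\mu}s,\qquad
  w_r(u)=\frac{\widehat a^\top\Sigma_r\widehat a}{s^2},\qquad\rho=w\cdot\theta .
\]
By Lemma~\ref{le:split}, the law of $x$ given $u$ and all the $G_{ji}$ is $\Norm(0,\rho)$.
Since $w\cdot\hth=1$ on $\cU$,
\begin{equation}\label{eq:rho}
  \rho-1=\eta\,w\cdot(y-\hy)\qquad\text{on }\cU.
\end{equation}

For a smooth function $B(u)$ put $D_{qr}B=-\nabla B^\top\Gamma_rA_qu$. If $B$ has compact
support, Gaussian integration by parts for the vector field $B(u)A_qu$ gives
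$\E[\hth_qB]=\theta_q\E B+N^{-1}\E[\nabla B^\top\Gamma(\theta)A_qu]$. Equivalently,
\begin{equation}\label{eq:ibp}
  \E[(y-\hy)_qB]=\frac1{N\eta}\sum_r\theta_r\,\E[D_{qr}B]\qquad\text{for every }\theta\in\Theta.
\end{equation}

\subsection{Blurred endpoints}
Write $P_\rho f$ for the mean of $f$ under $\Norm(0,\rho)$. Let $\fF(\omega)$ be the class
of even smooth functions $f$, depending on $N$, such that for every $j\ge0$
\[
  \delta^j\int_0^{2z}|f^{(j)}(x)|\,dx+\sup_{x\ge2z}x^{j+2}|f^{(j)}(x)|\le C_j\,\omega .
\]
For $f\in\fF(\omega)$ it follows directly that
\begin{equation}\label{eq:class}
  xf'\in\fF(\omega/\delta),\quad f''\in\fF(\omega/\delta^2),\quad|P_1f|\le C\omega,\quad
  |f(x)|+|f'(x)|\le\frac{C\omega\delta^{-2}}{1+x^2}.
\end{equation}

Let $\xi$ be a random variable with a fixed smooth density supported in $[1,2]$. Put
$F_\pm(x)=\Prob(|x|\le z\pm\delta\xi)$ and $p_\pm=P_1F_\pm-(1-\gamma)$. Then
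$c_1\delta\le\pm p_\pm\le C\delta$ for some $c_1>0$. Define
\[
  k=\frac{F_+-F_-}{p_+-p_-},\qquad F=F_+-p_+k .
\]
We have $k\in\fF(1)$, $P_1k=1$ and $P_1F=1-\gamma$. For $|b|\le c_1\delta$ the function
$F-bk$ is a convex combination of $F_+$ and $F_-$.

\begin{lemma}\label{le:stein}
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $f\in\fF(\omega)$ there is $\widetilde f\in\fF(\omega)$ with
$P_\rho f=(P_1f)P_\rho k+(\rho-1)P_\rho\widetilde f$ for all $\rho>0$.
\item There is $f_0\in\fF(1)$, with $xf_0'\in\fF(1)$ and $f_0''\in\fF(1/\delta)$, such that
$P_\rho F-(1-\gamma)=(\rho-1)P_\rho f_0$ for all $\rho>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_1=f-(P_1f)k$ in case (i), and let $f_1=F-(1-\gamma)$ and $\omega=1$ in case (ii).
Then $f_1$ is even and $P_1f_1=0$. Stein's equation \cite{Ste72} $\psi'-x\psi=f_1$ has the
odd solution
\[
  \psi(x)=e^{x^2/2}\int_0^xf_1(t)e^{-t^2/2}dt=-e^{x^2/2}\int_x^\infty f_1(t)e^{-t^2/2}dt .
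\]
On $[0,2z]$ the first formula gives $|\psi|\le C\omega$. The recursion
$\psi^{(j+1)}=f_1^{(j)}+x\psi^{(j)}+j\psi^{(j-1)}$ then gives
$\delta^j\int_0^{2z}|\psi^{(j+1)}|\le C_j\omega$. In case (ii) we have
$\delta^j\int_0^{2z}|f_1^{(j+1)}|\le C_j$, so the recursion also gives
$\delta^j\int_0^{2z}|\psi^{(j+2)}|\le C_j$.

For $x\ge2z$ the second formula reads
$\psi(x)=-\int_0^\infty f_2(\sqrt{x^2+2t})e^{-t}dt$ with $f_2(x)=f_1(x)/x$. In both cases
$|(x^{-1}\partial_x)^jf_2|\le C_j\omega x^{-1-2j}$ on $[2z,\infty)$. The operator
$x^{-1}\partial_x$ commutes with the substitution $x\mapsto\sqrt{x^2+2t}$, so $\psi$ obeys
the same bounds. Hence $|\psi^{(j)}(x)|\le C_j\omega x^{-1-j}$ there.

Finally $P_\rho(x\psi)=\rho P_\rho\psi'$, so $P_\rho f_1=(1-\rho)P_\rho\psi'$. Take $-\psi'$
for $\widetilde f$ and for $f_0$, respectively.
\end{proof}

\subsection{An identity for the coverage error}
Let $p=110\cdot111$.

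\begin{proposition}\label{pr:identity}
There are functions $b(u)$ and $R_\alpha(u,x)$, indexed by multi-indices $|\alpha|\le d$,
smooth in $x$ and not depending on $\theta$, such that
\[
  |b|\le c_1\delta,\qquad|R_\alpha|+|\partial_xR_\alpha|\le\frac{CN^{-10}}{1+x^2},
\]
and such that, for every $\theta\in\Theta$,
\begin{equation}\label{eq:identity}
  \E\bigl[\chi^p\{F(x)-b(u)k(x)-(1-\gamma)\}\bigr]=\sum_{|\alpha|\le d}y^\alpha\,\E R_\alpha(u,x).
\end{equation}
\end{proposition}

\begin{proof}
Let $\fB$ be the algebra of smooth functions $B$ on $\cU$, not depending on $\theta$, with
$\|\nabla^jB\|\le C_j\eta^{-j}$ for all $j\ge0$. Here derivatives carry the operator norm of
multilinear forms, so the dimension of $u$ plays no role. Since $|u|\le C$ on $\cU$, the
algebra contains $\hy_q$ and $\chi$, and it is preserved by $\eta D_{qr}$. The derivatives
of $w$ are bounded on $\cU$, so $w_i$ and $D_{qr}w_i$ also belong to $\fB$.

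A \emph{term of order $\omega$ and exponent $i\ge1$} is a function
$\chi^iQ(u,y)P_\rho f$, where $f\in\fF(\omega)$ and $Q$ is a polynomial in $y$ with
coefficients in $\fB$. Note that $\theta_r=\vartheta_r+\eta y_r$ and $\rho$ are such
polynomials. We write $\simeq$ between functions of $(u,\theta)$ that have equal
expectations for every $\theta\in\Theta$.

\emph{Step 1: removing a factor $(y-\hy)_q$.} We have
$\partial_\rho P_\rho f=\frac12P_\rho f''$ and $\rho P_\rho f''=P_\rho(xf')$. Since
$1=(2-\rho)\rho+(\rho-1)^2$, identity \eqref{eq:ibp} gives
\begin{multline}\label{eq:step}
  (y-\hy)_q\,\chi^iQP_\rho f\simeq\frac1{N\eta}\sum_r\theta_r\Bigl\{D_{qr}(\chi^iQ)\,P_\rho f\\
  +\tfrac12\chi^iQ\,(D_{qr}w\cdot\theta)\bigl[(2-\rho)P_\rho(xf')+(\rho-1)^2P_\rho f''\bigr]\Bigr\}.
\end{multline}
By \eqref{eq:rho}, for $i\ge2$ the right side is a sum of terms of exponent $i-1$ built on
the functions
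\begin{equation}\label{eq:three}
  \frac f{N\eta^2},\qquad\frac{xf'}{N\eta},\qquad\frac{\eta f''}N .
\end{equation}
Their polynomials have degree at most $\deg Q+4$. We have $1/(N\eta^2)=N^{-2/5}$ and
$1/(N\eta\delta)=\eta/(N\delta^2)=N^{-1/10}$. So by \eqref{eq:class} the new terms have
order $\omega N^{-1/10}$.

\emph{Step 2: reducing a term.} Given a term of order $\omega$ and exponent $i\ge2$, write
$Q(u,y)=Q(u,\hy)+\sum_q(y-\hy)_qQ_q(u,y)$, where the $Q_q$ have coefficients in $\fB$. By
Lemma~\ref{le:stein}(i) and \eqref{eq:rho}, the term equals
\[
  \chi^iQ(u,\hy)(P_1f)\,P_\rho k
  +\sum_q(y-\hy)_q\,\chi^i\bigl\{Q_q(u,y)P_\rho f+\eta w_qQ(u,\hy)P_\rho\widetilde f\bigr\}.
\]
The coefficient of $P_\rho k$ does not depend on $\theta$ and is at most $C\omega\chi^i$ in
modulus. By Step~1 the sum is equivalent to a sum of terms of order $\omega N^{-1/10}$ and
exponent $i-1$.

\emph{Step 3: iteration.} By Lemma~\ref{le:stein}(ii) and \eqref{eq:rho},
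\[
  \chi^p\{P_\rho F-(1-\gamma)\}=\sum_q(y-\hy)_q\,\chi^pw_qP_\rho(\eta f_0).
\]
Apply \eqref{eq:step} with $f=\eta f_0$. By the stronger bounds in
Lemma~\ref{le:stein}(ii), the functions \eqref{eq:three} have orders $N^{-7/10}$, $N^{-1}$
and $N^{-1}$. We obtain terms of order $N^{-7/10}$ and exponent $p-1$. Now apply Step~2 to
all terms, $109$ times in succession. The result is
\begin{equation}\label{eq:iter}
  \chi^p\{P_\rho F-(1-\gamma)\}\simeq b_0(u)P_\rho k+\mathcal R,\qquad
  |b_0|\le CN^{-7/10}\chi^{p-110},
\end{equation}
where $\mathcal R$ is a sum of a bounded number of terms of order $N^{-116/10}$ and degree
at most $440\le d$.

Put $b=b_0/\chi^p$ where $\chi>0$ and $|b_0|\le c_1\delta\chi^p$, and $b=0$ elsewhere. If
$|b_0|>c_1\delta\chi^p$, then \eqref{eq:iter} forces $\chi^{110}\le CN^{-1/10}$, and hence
$|b_0|\le CN^{-7/10}N^{-11}$. So $|b_0-b\chi^p|\le CN^{-117/10}$ everywhere. Add
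$(b_0-b\chi^p)P_\rho k$ to $\mathcal R$, collect the powers of $y$, and use
$P_\rho f=\E[f(x)\mid u]$. This gives \eqref{eq:identity}. The bound on $R_\alpha$ follows
from \eqref{eq:class}, since $N^{-116/10}\delta^{-2}\le N^{-10}$.
\end{proof}

\subsection{Bounded estimators of polynomials}

\begin{lemma}\label{le:mult}
There are statistics $W\in[0,1]$ and $M_\alpha$, $|\alpha|\le d$, based on $dn$ of the
$G_{ji}$ for each $j$, such that $|M_\alpha|\le C$ and
\[
  \E M_\alpha=y^\alpha\,\E W\qquad\text{for every }\theta\in\Theta.
\]
For $\theta\in\Theta_L$, the unconditional probability that $W\ne1$ is $O(N^{-2})$.
\end{lemma}

\begin{proof}
Fix $j$ and put $\sigma^2=\ell_j\cdot\theta$ and $\sigma_0^2=\ell_j\cdot\vartheta$. The
latter is bounded above and away from zero. Let $S\sim\sigma^2\chi^2_n/n$ be the mean square
of a block of $n$ variables, and let $B$ have the beta law with parameters $(n/2,1)$. Define
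\[
  \psi(t)=\min\{1,(2-|t-\sigma_0^2|/\eta)_+\},\qquad
  \widetilde\psi(t)=\eta^{-1}\{t\,\E\psi(tB)-\sigma_0^2\psi(t)\}.
\]
Size-biasing turns the chi-square law with $n$ degrees of freedom into that with $n+2$, and
multiplication by an independent $B$ turns it back. Hence
$\E[S\psi(SB)]=\sigma^2\E\psi(S)$, that is,
\[
  \E\widetilde\psi(S)=(\ell_j\cdot y)\,\E\psi(S).
\]
Since $\E(1-B)\le2/n$, for $t\le2\sigma_0^2$ we have
$|\widetilde\psi(t)|\le2t^2/(n\eta^2)+2\le C$. For $t>2\sigma_0^2$ we have $\psi(t)=0$ and
$\E\psi(tB)\le(3\sigma_0^2/(2t))^{n/2}$, so
$|\widetilde\psi(t)|\le2\sigma_0^2\eta^{-1}(3/4)^{n/2}\le C$.

Take $d$ blocks for each $j$, and let $W$ be the product of the $md$ factors $\psi(S)$.
Replacing some of the factors by $\widetilde\psi(S)$ gives a bounded unbiased estimator of
$\E W$ times any monomial of degree at most $d$ in the $\ell_j\cdot y$. By
Lemma~\ref{le:split}(ii), each $y^\alpha$ is a combination of these monomials with bounded
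coefficients. Finally, $W=1$ unless some $|S-\sigma_0^2|$ exceeds $\eta$. The last claim
follows from \eqref{eq:pilot}, the same bound for $S-\sigma^2$, and Markov's inequality.
\end{proof}

\subsection{The interval and its level}
The reserve interval uses added noise, as in Scheff\'e's solution \cite{Sch43}. Write
$s^2w(u)=\sum_j\kappa_j(u)\ell_j$, and choose a constant $C_0$ with $|\kappa_j|\le C_0$.
Take new variables $G_j,G_j'\sim\Norm(0,\ell_j\cdot\theta)$ and put
\[
  \zeta=\sum_j\sqrt{C_0-\kappa_j(u)}\,G_j,\qquad S_0=\sqrt{C_0}\,\Bigl|\sum_jG_j'\Bigr|,\qquad
  T(t)=\frac{st+\zeta}{S_0}.
\]
Given $u$, the variable $sx+\zeta$ is centred Gaussian with variance
$C_0\sum_j\ell_j\cdot\theta$. So $T(x)$ is standard Cauchy given $u$. Let $\Lambda$ be the
standard Cauchy distribution function and $q_0=2\tan(\pi(1-\gamma)/2)$. The difference of two
independent standard Cauchy variables is twice a standard one, and therefore
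\begin{equation}\label{eq:reserve}
  \E\bigl[\Lambda(T(x)+q_0)-\Lambda(T(x)-q_0)\bigm|u\bigr]=1-\gamma .
\end{equation}

Let $E=\{\max_j|G_j|\le N,\ N^{-2}\le S_0\le N\}$, and let $E'$ be the same event for a new
copy of $(G_j,G'_j)_{j\le m}$. Then $\Prob(E')=\Prob(E)$ for all $\theta$, and this
probability is $1-O(N^{-2})$ on $\Theta_L$. Define
\begin{gather*}
  \varpi=(1-N^{-2})\,\chi^pW\,1_{E'},\qquad
  R(t)=(1-N^{-2})\,1_E\sum_{|\alpha|\le d}M_\alpha R_\alpha(u,t),\\
  \Lambda_1(t)=\Lambda(T(t)+q_0)-\frac{R(t)}{1-\varpi},\qquad\Lambda_2(t)=\Lambda(T(t)-q_0).
\end{gather*}
On $E$ we have $1+T(t)^2\le CN^6(1+t^2)$ and $T'(t)\ge c/N$. Thus both
$\Lambda(T+q_0)-\Lambda(T-q_0)$ and $\partial_t\Lambda(T+q_0)$ are at least
$cN^{-7}/(1+t^2)$. On the other hand $(|R|+|R'|)/(1-\varpi)\le CN^{-8}/(1+t^2)$, and $R=0$
off $E$. Hence $\Lambda_1$ and $\Lambda_2$ are continuous, strictly increasing distribution
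functions with $\Lambda_1>\Lambda_2$.

Using the uniform variables, choose $x_-<x_+$ as follows.
\begin{enumerate}[label=\textup{(\alph*)}]
\item With probability $\varpi$, take $x_+=-x_-=z\pm\delta\xi$. The sign is drawn with the
weights that express $F-b(u)k$ as a convex combination of $F_+$ and $F_-$.
\item With probability $1-\varpi$, take $x_-=\Lambda_1^{-1}(U)$ and
$x_+=\Lambda_2^{-1}(U)$, with $U$ uniform on $(0,1)$.
\end{enumerate}
The interval is
\[
  \cI_N=[X-sx_+,\ X-sx_-].
\]
On the null set where this is undefined, put $x_\pm=\pm1$. The interval is equivariant,
since $s$ and $x_\pm$ depend only on $u$ and the $G_{ji}$.

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
We have $\mu\in\cI_N$ exactly when $x_-\le x\le x_+$. Averaging over the uniform variables,
this has probability
\[
  \varpi\{F(x)-b(u)k(x)\}+(1-\varpi)\{\Lambda(T(x)+q_0)-\Lambda(T(x)-q_0)\}-R(x).
\]
Given $u$, the variables $\varpi$ and $T(x)$ are independent. So \eqref{eq:reserve} yields
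\[
  \Prob(\mu\in\cI_N)-(1-\gamma)=\E\bigl[\varpi\{F(x)-b(u)k(x)-(1-\gamma)\}\bigr]-\E R(x).
\]
The pair $(u,x)$, the family $(W,M_\alpha)$ and the events $E$, $E'$ are mutually
independent. By \eqref{eq:identity} and Lemma~\ref{le:mult}, both terms on the right equal
\[
  (1-N^{-2})\,\Prob(E)\,\E W\sum_{|\alpha|\le d}y^\alpha\,\E R_\alpha(u,x).
\]
The coverage is thus $1-\gamma$ for every $\theta\in\Theta$ and every value of
$\vartheta$.
\end{proof}

\subsection{The expected length}\label{ss:length}
We do not need to compute $b$, because exactness determines its effect on the length.

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $\theta\in\Theta_L$ and $\Delta=\hth-\theta$. Expectations are now unconditional, and
$v$, $J$ are evaluated at $\theta$. Given $\vartheta$, the coordinates of $\Delta$ are
centred Gaussian quadratic forms with covariances
\[
  2N^{-2}\tr\bigl(A_q\Gamma(\theta)A_r\Gamma(\theta)\bigr)
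  =(\widetilde J(\vartheta)^{-1})_{qr}+O(|\vartheta-\theta|/N).
\]
By \eqref{eq:pilot}, Lemma~\ref{le:basic} and the equivalence of moments of such forms,
\begin{equation}\label{eq:mom}
  \E\Delta\Delta^\top=J^{-1}+O(N^{-6/5}),\qquad\E|\Delta|^j\le C_jN^{-j/2}.
\end{equation}
In particular $\Prob(\chi\ne1)=O(N^{-2})$. Let $\cG$ be the event that branch (a) is taken.
Then $\Prob(\cG^c)=\E(1-\varpi)=O(N^{-2})$. In branch (b) the mean length over $U$ is
$s\int(\Lambda_1-\Lambda_2)\,dt\le C(1+S_0)$, and $S_0$ is independent of $\varpi$. So this
branch contributes $O(N^{-2})$ to $\E|\cI_N|$.

On $\cG$ we have $u\in\cU$. Let $\sigma^2=\rho s^2=\widehat a^\top\Sigma(\theta)\widehat a$,
and write the half-length as $sx_+=\sigma(z+D)$. Lemmas~\ref{le:basic}(ii)
and~\ref{le:split}(i) give $s^2=v(\hth)+O(N^{-2})$ and
\begin{equation}\label{eq:sigma}
  \sigma=\sqrt v\,\Bigl(1-\frac{\Delta^\top\nabla^2v\,\Delta}{4v}\Bigr)+O(|\Delta|^3+N^{-3/2}),
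  \qquad D=\frac{z\,\nabla v\cdot\Delta}{2v}+O(\delta+|\Delta|^2).
\end{equation}
Given $u$ and all the $G_{ji}$, the coverage on $\cG$ is $2\Phi(z+D)-1$. By part (i),
$\E[1_\cG\{\Phi(z+D)-\Phi(z)\}]=O(N^{-2})$. Since $\Phi''(z)=-z\Phi'(z)$, Taylor's formula,
\eqref{eq:mom} and \eqref{eq:sigma} give
\[
  \E[1_\cG D]=\frac z2\,\E[1_\cG D^2]+O(N^{-3/2})
  =\frac{z^3}8\,\frac{\nabla v^\top J^{-1}\nabla v}{v^2}+O(N^{-11/10}).
\]
Using \eqref{eq:mom} and \eqref{eq:sigma} once more,
\[
  \E|\cI_N|=2\,\E[1_\cG\,\sigma(z+D)]+O(N^{-2})=2z\sqrt v\,\{1+e_N(\theta)+O(N^{-11/10})\}.
\]
This is the bound on $\Theta_L$ to which the theorem was reduced.
\end{proof}

\section{Optimality}\label{se:lower}

The lower bound allows competitors that are randomised, conservative or not intervals.
They need only be valid near one point of $\Theta$.

\begin{theorem}\label{th:lower}
Consider a sequence of $c_0$-regular models satisfying Assumption~\ref{as:main}, with $m$
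and $c_0$ fixed. Let $\theta_0\in\Theta$ and
$B_N=\{\theta:|\theta-\theta_0|\le N^{-1/3}\}$. If the confidence sets $\mathcal C_N$ have
coverage at least $1-\gamma$ for all $\mu\in\R$ and $\theta\in B_N$, then
\[
  \sup_{\mu\in\R,\ \theta\in B_N}\frac{\E_{\mu,\theta}|\mathcal C_N|}{2z\sqrt{v(\theta)}}
  \ge1+e_N(\theta_0)-o(N^{-1}).
\]
\end{theorem}

\begin{proof}
Normalise the model. Write the supremum as $1+\epsilon_N$ and assume it is finite. Let $Z$
be the projection of $\bY$ on $\btau^\perp$, and $\varepsilon=\btau^\top\bY-\mu$. The law
of $(\varepsilon,Z)$ does not depend on $\mu$. Put $\sigma_\theta=\sqrt{v(\theta)}$.

\emph{Step 1: reduction to equivariant sets.} This is the Hunt--Stein averaging argument.
Let $A$ describe $\mathcal C_N$, and put
\[
  A_M(x,Z)=\frac1{2M}\int_{-M}^MA(\mu,(\mu+x)\btau+Z)\,d\mu .
\]
Then $\E_\theta A_M(\varepsilon,Z)\ge1-\gamma$ on $B_N$. On the event $|\varepsilon|\le R$,
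a change of variables gives
\[
  \int_{-R}^RA_M(x,Z)\,dx\le\frac1{2M}\int_{|\mu|\le M+2R}\int_\R
     A(\mu',(\mu+\varepsilon)\btau+Z)\,d\mu'\,d\mu .
\]
The right side has mean at most $(1+2R/M)\,2z\sigma_\theta(1+\epsilon_N)$. Take a weak-$*$
limit point $\overline A$ of $A_M$ in $L^\infty$ as $M\to\infty$, and then let
$R\to\infty$. We get $0\le\overline A\le1$ and, for $\theta\in B_N$,
\begin{equation}\label{eq:HS}
  \E_\theta\overline A(\varepsilon,Z)\ge1-\gamma,\qquad
  \E_\theta\int\overline A(x,Z)\,dx\le2z\sigma_\theta(1+\epsilon_N).
\end{equation}

\emph{Step 2: a short set estimates the ideal endpoints.} Since $\Sigma a^*=v\btau$, the
variable $a^*(\theta)^\top\bY$ is independent of $Z$. So the law of $\varepsilon$ given $Z$
is $\Norm(m_\theta,\sigma_\theta^2)$, with $m_\theta=(\btau-a^*(\theta))^\top Z$. Put
$\psi_\pm(\theta,Z)=m_\theta\pm z\sigma_\theta$, let $\phi=\Phi'$, and define
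\[
  r_\theta(Z)=\frac1{\sigma_\theta}\int\bigl(\overline A(x,Z)-1_{[\psi_-,\psi_+]}(x)\bigr)
     \Bigl(\phi(z)-\phi\Bigl(\frac{x-m_\theta}{\sigma_\theta}\Bigr)\Bigr)dx .
\]
The integrand is nonnegative, and \eqref{eq:HS} gives
$\E_\theta r_\theta\le2z\phi(z)\epsilon_N$.

Let $I_\pm$ be the intervals with centres $\psi_\pm(\theta_0,Z)$ and radius $N^{-1/4}$. They
are disjoint for large $N$. Define the statistics
\[
  \widehat\psi_+=\min I_++\int_{I_+}\overline A\,dx,\qquad
  \widehat\psi_-=\max I_--\int_{I_-}\overline A\,dx .
\]
Suppose that $\psi_\pm=\psi_\pm(\theta,Z)$ lies in $I_\pm$ for both signs. On $I_+$ the last
factor in $r_\theta$ has modulus at least $(1-o(1))z\phi(z)|x-\psi_+|/\sigma_\theta$. The
function $\overline A-1_{[\psi_-,\psi_+]}$ has integral $\widehat\psi_+-\psi_+$ over $I_+$.
It has modulus at most one, and it is nonpositive to the left of $\psi_+$ and nonnegative
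to the right. Therefore
\[
  \int_{I_+}\bigl|\overline A-1_{[\psi_-,\psi_+]}\bigr|\,|x-\psi_+|\,dx
  \ge\tfrac12(\widehat\psi_+-\psi_+)^2 .
\]
The same holds on $I_-$. The variables $\psi_\pm(\theta,Z)-\psi_\pm(\theta_0,Z)$ are
Gaussian with mean and standard deviation $O(N^{-1/3})$. So our supposition fails with
probability $O(N^{-4})$, and $\widehat\psi_\pm-\psi_\pm$ have bounded fourth moments.
Uniformly on $B_N$, we obtain
\begin{equation}\label{eq:risk}
  \epsilon_N\ge\frac{1-o(1)}{4v(\theta_0)}\sum_\pm\E_\theta(\widehat\psi_\pm-\psi_\pm)^2-O(N^{-2}).
\end{equation}

\emph{Step 3: a Bayes bound.} We adapt the van Trees argument \cite{GL95} to targets that
depend on $Z$. Give $\theta$ a prior obtained by rescaling to $B_N$ a smooth density that is
supported in the unit ball and has finite Fisher information. Let $\cS$ be the gradient in
$\theta$ of the logarithm of the joint density of $(\theta,Z)$. Fix a sign, omit it from the
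notation, and put $b(Z)=J(\theta_0)^{-1}\nabla_\theta\psi(\theta_0,Z)$. Integration by parts
in $\theta$ gives, under the joint law,
\begin{equation}\label{eq:vt}
  \E(\widehat\psi-\psi)^2\ge2\,\E[(\widehat\psi-\psi)\,b\cdot\cS]-\E(b\cdot\cS)^2
  =2\,\E[b\cdot\nabla_\theta\psi]-\E(b\cdot\cS)^2 .
\end{equation}
We have $\partial_r\psi_\pm=-\partial_ra^{*\top}Z\pm z\,\partial_rv/(2\sqrt v)$. By
Lemma~\ref{le:basic}(ii), at $\theta=\theta_0$,
\[
  \E_{\theta_0}[\nabla\psi^\top J^{-1}\nabla\psi]
  =-\tfrac12\tr(J^{-1}\nabla^2v)+\frac{z^2\,\nabla v^\top J^{-1}\nabla v}{4v}=2v\,e_N .
\]
Lemma~\ref{le:basic}(i) now gives
$\E[b\cdot\nabla_\theta\psi]=2v(\theta_0)e_N(\theta_0)+o(N^{-1})$.

Write $\cS=\cS'+\cS''$, where $\cS'$ is the score of $Z$ and $\cS''$ that of the prior. Each
$Nb_r$ is an affine function of $Z$ whose constant term and gradient are bounded. Hence
$\E(b\cdot\cS'')^2=O(N^{-2}N^{2/3})$. Given $\theta$, the coordinates of $\cS'$ are centred
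quadratic forms in $Z$ with matrices of bounded norm. Their covariance matrix is
$J(\theta)+O(1)$, by Lemma~\ref{le:basic}(iii). In Wick's formula for
$\E_\theta[b_qb_r\cS'_q\cS'_r]$, the pairings that join the linear forms to the quadratic
forms involve no trace, and contribute $O(N^{-2})$. The others give
$\E_\theta[b_qb_r]\,\E_\theta[\cS'_q\cS'_r]$. Hence $\E(b\cdot\cS')^2$ equals
$2v(\theta_0)e_N(\theta_0)+o(N^{-1})$, and so does $\E(b\cdot\cS)^2$ by the Cauchy--Schwarz
inequality.

The right side of \eqref{eq:vt} is therefore $2v(\theta_0)e_N(\theta_0)+o(N^{-1})$ for each
sign. Averaging \eqref{eq:risk} over the prior completes the proof.
\end{proof}

\begin{corollary}\label{co:main}
In model \eqref{eq:model}, with known distinct Hurst indices and fixed mesh, there is for
all large $N$ an exact interval $\cI_N$ satisfying \eqref{eq:intro} locally uniformly on
$\Theta$. For every $\theta_0\in\Theta$ and all confidence sets $\mathcal C_N$ with coverage
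at least $1-\gamma$,
\[
  \liminf_{N\to\infty}\ N\sup_{\mu\in\R,\ |\theta-\theta_0|\le N^{-1/3}}
  \Bigl(\frac{\E_{\mu,\theta}|\mathcal C_N|}{2z\sqrt{v_N(\theta)}}-1\Bigr)
  \ge\frac{z^2}{4\nu(\theta_0)},
\]
and $\cI_N$ attains equality.
\end{corollary}

\begin{proof}
Combine Propositions~\ref{pr:info} and~\ref{pr:var} with Theorems~\ref{th:main}
and~\ref{th:lower}.
\end{proof}

\begin{remark}
For $m=1$ we have $\nu=1$, and \eqref{eq:intro} is the expansion for the Student interval
of \cite{AMA26}. For general $m$, each $\Sigma_r$ is positive definite, so the law of $\bY$
is continuous in total variation on $[0,\infty)^m\setminus\{0\}$. The coverage of $\cI_N$
thus remains exactly $1-\gamma$ when some components are absent. We make no claim about its
length at such points.
\end{remark}

\section{Discussion and concluding remarks}

A common scale is needed for whitening, but exact inference on the drift does not depend on
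it. With finitely many known Hurst indices and enough observations, unknown scales lengthen
the best interval by the relative amount $z^2/(4\nu(\theta)N)$, and the requirement of
exact coverage adds nothing at that order. Sections~\ref{se:main} and~\ref{se:lower} use
only Gaussianity, the linearity of the covariance in $\theta$ and the bound on the
information. In particular they need no sufficient statistic of bounded dimension.

Theorem~\ref{th:main} is an existence result. The threshold $N_0$ that the proof yields is
very large, and we have not tried to reduce it. The interval is a function of $\bY$, but it
uses ancillary directions of the data in the way a randomised procedure uses a coin. It is
built for one level at a time, and intervals at different levels need not be nested.

Two questions remain open.
\begin{enumerate}[leftmargin=2.0em,itemsep=1.0ex]
\item \emph{The intermediate range.} For almost every Hurst vector, exact intervals of
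finite expected length exist at all levels when $m\le N-1$. They do not exist at levels
above one half when $m\ge2N-1$. We do not know what happens for $N\le m\le2N-2$.

\item \emph{A fixed number of unknown indices.} Corollary~\ref{co:none}(ii) excludes such
intervals, at levels above one half, when the indices are unknown and their number is
unrestricted. It says nothing about a fixed $m\ge2$ and large $N$. Our construction does not
apply there either: by Lemma~\ref{le:zeros}, no two nonzero linear statistics are
independent for all $H$, so the sample cannot be split.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AM26}
A.~Al-Harby and E.~Mliki,
\emph{Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown
Hurst indices}, arXiv:2609.16976 (2026).

\bibitem{AMA26}
A.~Al-Harby, E.~Mliki, and M.~Al-Ohali,
\emph{Exact maximum likelihood inference for drifted multi-sub-fractional Brownian motion
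at discrete observation}, arXiv:2609.22617 (2026).

\bibitem{BGT04}
T.~Bojdecki, L.~G. Gorostiza, and A.~Talarczyk,
\emph{Sub-fractional Brownian motion and its relation to occupation times},
Statist.\ Probab.\ Lett.\ \textbf{69} (2004), 405--419.

\bibitem{DvZ04}
K.~Dzhaparidze and H.~van Zanten,
\emph{A series expansion of fractional Brownian motion},
Probab.\ Theory Related Fields \textbf{130} (2004), 39--55.

\bibitem{GL95}
R.~D. Gill and B.~Y. Levit,
\emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound},
Bernoulli \textbf{1} (1995), 59--79.

\bibitem{HNXZ11}
Y.~Hu, D.~Nualart, W.~Xiao, and W.~Zhang,
\emph{Exact maximum likelihood estimator for drift fractional Brownian motion at discrete
observation}, Acta Math.\ Sci.\ Ser.\ B \textbf{31} (2011), 1851--1859.

\bibitem{KH84}
R.~N. Kackar and D.~A. Harville,
\emph{Approximations for standard errors of estimators of fixed and random effects in mixed
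linear models}, J.\ Amer.\ Statist.\ Assoc.\ \textbf{79} (1984), 853--862.

\bibitem{KR97}
M.~G. Kenward and J.~H. Roger,
\emph{Small sample inference for fixed effects from restricted maximum likelihood},
Biometrics \textbf{53} (1997), 983--997.

\bibitem{KMS98}
A.~I. Khuri, T.~Mathew, and B.~K. Sinha,
\emph{Statistical Tests for Mixed Linear Models}, Wiley, New York, 1998.

\bibitem{KLV00}
E.~Knill, R.~Laflamme, and L.~Viola,
\emph{Theory of quantum error correction for general noise},
Phys.\ Rev.\ Lett.\ \textbf{84} (2000), 2525--2528.

\bibitem{KL15}
N.~Kuang and B.~Liu,
\emph{Parameter estimations for the sub-fractional Brownian motion with drift at discrete
observation}, Braz.\ J.\ Probab.\ Stat.\ \textbf{29} (2015), 778--789.

\bibitem{Lin68}
Yu.~V. Linnik,
\emph{Statistical Problems with Nuisance Parameters},
Transl.\ Math.\ Monographs, vol.~20, Amer.\ Math.\ Soc., Providence, 1968.

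\bibitem{Pfa74}
J.~Pfanzagl,
\emph{On the Behrens--Fisher problem}, Biometrika \textbf{61} (1974), 39--47.

\bibitem{RY23}
K.~Ralchenko and M.~Yakovliev,
\emph{Asymptotic normality of parameter estimators for mixed fractional Brownian motion
with trend}, Austrian J.\ Stat.\ \textbf{52} (2023), 127--148.

\bibitem{Rao71}
C.~R. Rao,
\emph{Estimation of variance and covariance components---MINQUE theory},
J.\ Multivariate Anal.\ \textbf{1} (1971), 257--275.

\bibitem{Sat46}
F.~E. Satterthwaite,
\emph{An approximate distribution of estimates of variance components},
Biometrics Bull.\ \textbf{2} (1946), 110--114.

\bibitem{Sch43}
H.~Scheff\'e,
\emph{On solutions of the Behrens--Fisher problem, based on the $t$-distribution},
Ann.\ Math.\ Statist.\ \textbf{14} (1943), 35--44.

\bibitem{SSZ26}
F.~Shokrollahi, T.~Sottinen, and M.~Zili,
\emph{Multi-mixed sub-fractional Brownian motion and Ornstein--Uhlenbeck processes},
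AIMS Math.\ \textbf{11} (2026), 3464--3498.

\bibitem{Ste72}
C.~Stein,
\emph{A bound for the error in the normal approximation to the distribution of a sum of
dependent random variables},
Proc.\ Sixth Berkeley Symp.\ Math.\ Statist.\ Probab., vol.~2, 1972, 583--602.

\bibitem{Sze75}
G.~Szeg\H o,
\emph{Orthogonal Polynomials}, 4th ed., Amer.\ Math.\ Soc., Providence, 1975.

\bibitem{WJ22}
C.~Wang and J.~Jia,
\emph{Te test: a new non-asymptotic T-test for Behrens--Fisher problem},
arXiv:2210.16473 (2022).

\bibitem{WL26}
X.~Wang and C.~Liu,
\emph{Revisiting the Behrens--Fisher problem: validity-first optimality},
arXiv:2606.07847 (2026).

\bibitem{WX19}
Y.~Wang and Z.~Xu,
\emph{Generalized phase retrieval: measurement number, matrix recovery and beyond},
Appl.\ Comput.\ Harmon.\ Anal.\ \textbf{47} (2019), 423--446.

\bibitem{Wel47}
B.~L. Welch,
\emph{The generalization of `Student's' problem when several different population
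variances are involved}, Biometrika \textbf{34} (1947), 28--35.

\bibitem{Wij58}
R.~A. Wijsman,
\emph{Incomplete sufficient statistics and similar tests},
Ann.\ Math.\ Statist.\ \textbf{29} (1958), 1028--1045.

\end{thebibliography}
\end{document}
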